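\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{\bf Quantum restricted Boltzmann machine carries a deep layer\\ in its visible qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
The universality argument for the Quantum Restricted Boltzmann Machine (QRBM) of Wu et al.\ adds auxiliary qubits to the visible layer and lets the couplings inside that layer do the computation. We ask what the hidden layer achieves when there are only as many visible nodes as physical qubits. We obtain two answers. (1) Without visible--visible couplings, QRBMs of polynomial size on $N$ qubits represent the same states, to exponential precision, as complex-valued deep Boltzmann networks with $O(N)$ deep nodes of polynomial range. Each visible qubit thus holds $O(\log N)$ summed bits while still serving as an output. One layer of classical hidden nodes with real weights therefore represents projected entangled pair states of polynomial bond dimension, all Slater determinants, and the outputs of all circuits with $O(N\log N)$ non-Clifford gates. (2) The least number of hidden nodes that approximates every $N$-qubit state is $(2+o(1))2^N/N$, with or without visible--visible couplings.
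\end{quote}

A neural network ansatz is useful for a many-body problem only if a small network can describe the wave function of interest. For the Restricted Boltzmann Machine (RBM) with complex weights \cite{CT}, there is a clear obstacle. Its amplitudes are easy to compute, and Gao and Duan deduced that it cannot efficiently represent certain constant-depth circuit states and Projected Entangled Pair States (PEPS) unless the polynomial hierarchy collapses \cite{GD}. The known remedy is a second hidden layer. Deep Boltzmann machines represent circuit states and tensor network states efficiently \cite{GD,HM,RR}, and Reinhart and De les Coves recently extended the separation between shallow and deep models to general classical spin models \cite{RD}.

The size needed to represent \emph{every} state has also been studied. A complex RBM can use one hidden node for each nonzero amplitude \cite{HM,Clark}. For probability distributions, Mont\'ufar and Rauh showed that $O(2^N\log N/N)$ hidden nodes suffice, while parameter counting requires about $2^N/N$ \cite{MR}.

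Quantum Boltzmann machines replace the energy function by a noncommuting Hamiltonian \cite{Amin}. If only the hidden nodes are noncommuting, the output keeps a product form much like that of an RBM \cite{Dem}. Wu et al.\ \cite{Wu} took the opposite route. Their 2-local QRBM (2L-QRBM) has classical hidden nodes, noncommuting visible nodes and couplings inside the visible layer, and they argued that it is universal with a single hidden node. In their argument the visible layer is enlarged by clock and gadget qubits, the circuit is encoded in the visible couplings, and the hidden node contributes only a scalar. In a variational calculation, however, the visible nodes are the physical qubits and it is the hidden layer that grows. It is not clear that any number of hidden nodes then suffices. All parameters are real, and only $N$ terms of the Hamiltonian have non-real matrix entries.

In this paper we study the model without auxiliary qubits. (1) We characterize what it represents at polynomial size when the visible couplings are switched off (Theorem 1). The class contains the PEPS of \cite{GD}, now obtained with no second hidden layer and no complex weights. (2) We determine the number of hidden nodes needed for all states, including the leading constant (Theorem 2). Both results come from one construction (Theorem 3), in which the longitudinal field on each visible qubit becomes an integer register. We use the model of \cite{Wu} but none of its theorems.

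\section*{Results}

\noindent\textbf{The QRBM without auxiliary qubits.}
We write the hidden nodes as bits, which is a linear change of the parameters in \cite{Wu}. The unnormalized trial state of the 2L-QRBM with $N$ visible and $M$ hidden nodes is then
\begin{equation}\label{eq:model}
\ket{\Psi(\bm\theta)}=\sum_{h\in\{0,1\}^M}e^{m\cdot h}
\exp\Big(\sum_{l=1}^N\big(b^x_lX_l+b^y_lY_l+w_l(h)Z_l\big)+\mathcal H_K\Big)\ket{+}^{\otimes N},
\qquad w(h)=b^z+\sum_{j=1}^Mh_jW_j .
\end{equation}
Here $\mathcal H_K=\sum_{l<k}(K^x_{lk}X_lX_k+K^y_{lk}Y_lY_k+K^z_{lk}Z_lZ_k)$, and all parameters are real. We call the machine \emph{bipartite} if $\mathcal H_K=0$. It has \emph{size} at most $S$ if $N$, $M$ and the moduli of all parameters are at most $S$, and each coupling vector $W_j\in\mathbb R^N$ is a real multiple of an integer vector with entries in $[-S,S]$. The last condition limits the ratios between the couplings of one hidden node. Their common scale and the biases may have any precision.

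We compare this model with a classical one. A \emph{deep network} with $D$ deep nodes is a wave function
\begin{equation}\label{eq:deep}
\psi(v)=\sum_{y_1,\dots,y_D}\ \prod_{j=1}^Jf_j\big(\ell_j\cdot(v,y)\big),\qquad v\in\{0,1\}^N,\quad y_k\in\{0,\dots,q_k\},
\end{equation}
where $\ell_j\in\mathbb Z^{N+D}$ and the functions $f_j:\mathbb Z\to\mathbb C$ are arbitrary with $|f_j|\le1$. It has size at most $S$ if $N,D,J,q_k,\|\ell_j\|_\infty\le S$ and $\|\psi\|\ge e^{-S}$. Summing out the middle layer of a deep Boltzmann machine gives a formula of this shape, with hyperbolic cosines as factors. Note that a factor may be any function of a bounded number of the variables, because these can be merged into one integer form.

Two vectors are called $\epsilon$-close if their normalizations are within distance $\epsilon$ up to a phase.

\head{The bipartite QRBM is equivalent to a deep network.}

\head{Theorem 1.} \emph{Let $N\ge3$ and $0<\epsilon<1/2$.}

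\emph{(a) Every deep network on $N$ qubits of size $S$ with $D$ deep nodes is $\epsilon$-close to the trial state of a bipartite QRBM with exactly $N$ visible nodes and size $(S+\log(1/\epsilon))^{O(1+D/N)}$.}

\emph{(b) The trial state of every bipartite QRBM of size $S$ with $N$ visible nodes is $\epsilon$-close to a deep network with $N$ deep nodes and size $(S+\log(1/\epsilon))^{O(1)}$.}

\emph{The implied constants are absolute. In particular, bipartite QRBMs of polynomial size and deep networks of polynomial size with $O(N)$ deep nodes represent the same families of states up to exponentially small error.}

\medskip
The proof is in Methods, and we outline it here. In a strong transverse field, the largest eigenvalue of a visible qubit is nearly quadratic in its longitudinal field. We balance this against the hidden biases so that the dominant hidden configurations correspond to the points $z$ of a box in $\mathbb Z^N$, with qubit $l$ feeling a field proportional to $z_l$. The digits of the $z_l$ store the deep nodes. These configurations have positive weights, so phases must come from elsewhere. A qubit with $z_l=0$ is driven to $\ket-$, which is orthogonal to its initial state, and an exponentially weak field then decides the phase of its amplitude. Two such qubits supply the phase of a whole configuration. Finally, interference between two values of each other register leaves its qubit in the desired output state, whatever digits it stores.

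\head{Wave functions with small machines.}

\head{Corollary.} \emph{Each of the following $N$-qubit states is $\epsilon$-close to the trial state of a bipartite QRBM with $N$ visible nodes and the stated size.}
\begin{enumerate}
\item \emph{A tensor network state of norm at least $e^{-S}$, made of $O(N)$ tensors of bounded degree with bond dimension $\chi$ and entries of modulus at most $1$: size $\poly(N,\chi,S,\log(1/\epsilon))$.}
\item \emph{A Slater determinant on $N$ modes: size $\poly(N,\log(1/\epsilon))$.}
\item \emph{The output of an $N$-qubit circuit with any number of Clifford gates and $t$ other two-qubit gates: size $\poly(N,2^{t/N},\log(1/\epsilon))$.}
\item \emph{The state obtained from a bipartite QRBM of size $S$ with $N+A$ visible nodes by projecting $A$ of them onto a product state, with success probability at least $e^{-S}$: size $(S+\log(1/\epsilon))^{O(1+A/N)}$.}
\end{enumerate}

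\noindent\textbf{Proof.} In each case we give a deep network and apply Theorem 1(a).

1. Take the bond indices as deep nodes.

2. For orthonormal orbitals $\phi_1,\dots,\phi_n$, with $[\cdot]$ denoting an indicator, the amplitude is
\[
\Big[\sum_lv_l=n\Big]\sum_{y\in\{1,\dots,N\}^n}\ \prod_k\phi_k(y_k)\prod_{k<k'}\mathrm{sgn}(y_{k'}-y_k)\prod_{k,l}[\,y_k\ne l\text{ or }v_l=1\,].
\]

3. At each non-Clifford gate, leave the incoming wires idle and continue with halves of two fresh Bell pairs. This gives a stabilizer state on $N+4t$ qubits, whose contraction with the $t$ gate matrices is $2^{-t}$ times the output. Every stabilizer state is a graph state up to single-qubit unitaries \cite{VDD}. The contraction is therefore a sum over $O(N+t)$ bits of a product of $O((N+t)^2)$ factors of modulus at most $1$, each involving at most four bits. Group the summed bits into $N$ deep nodes.

4. Apply Theorem 1(b) with error $\epsilon e^{-S}/8$, and regard the $A$ projected qubits as further deep nodes. \done

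\medskip
The state that Gao and Duan use against classical RBMs is a two-dimensional cluster state followed by single-qubit gates \cite{GD}. It falls under both the first and the third case.

\head{The number of hidden nodes for universality.}
Call a family of machines \emph{universal} if its trial states are dense among all pure states of the $N$ visible qubits. Equivalently, it approximates the output of every $N$-qubit circuit arbitrarily well.

\head{Theorem 2.} \emph{If the 2L-QRBM with $N$ visible and $M$ hidden nodes is universal, then
\[
M\ge\frac{2^{N+1}-2}{N+1}-\frac{3N}{2}.
\]
Conversely, for all sufficiently large $N$ the bipartite QRBM is universal with $M=(1+O(N^{-1/2}))\,2^{N+1}/N$ hidden nodes. In both statements the parameters are arbitrary real numbers.}

\medskip
Thus one hidden node is not enough for any $N\ge5$, so the universality statement of \cite{Wu} with $M=1$ cannot hold without auxiliary qubits. The visible couplings do not change even the leading constant. In the construction, $2^{o(N)}$ hidden nodes select about $2^{N+1}$ register configurations, and almost every further hidden node sets $N-O(\sqrt N)$ real coefficients independently.

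\section*{Discussion}

At polynomial size, transverse fields on the visible layer are worth a deep layer of $O(N)$ integer nodes. In particular, a linear number of auxiliary qubits adds nothing to the bipartite model, and real parameters are no obstacle to complex wave functions.

These results concern representation, and give no efficient procedure for training or state preparation. The parameters in Theorem 1(a) depend on $N+1$ amplitudes of the target, which may be hard to compute. Theorem 1(b) does not cover visible couplings. If the integrality condition on the $W_j$ is dropped, its proof still gives (\ref{eq:deep}), but with real forms $\ell_j$. We do not know whether polynomial size suffices, without auxiliary qubits, for all circuits with polynomially many non-Clifford gates.

\section*{Methods}

\noindent\textbf{Ridge products and interpolation.}
A \emph{ridge product} on a box in $\mathbb Z^d$ is a function $\prod_{j\le J}f_j(\ell_j\cdot z)$ with integer forms $\ell_j$. Its \emph{size} bounds $d$, $J$, the entries of the forms and the coordinates of the box. It has \emph{height} $B$ if all $|f_j|\le e^B$. If $k$ forms take values in $[-R,R]$, the value of the single form $\sum_{i\le k}(2R+1)^{i-1}\ell_i$ determines all of them. So a factor may depend on a bounded number of forms at polynomial cost, and we use this freely.

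Let $\Lambda_0,\dots,\Lambda_n$ be the Lagrange polynomials for the points $0,1/n,\dots,1$. For complex $|t|\le1$ and real $|\varphi|\le n/20$,
\begin{equation}\label{eq:interp}
\Big|e^{t\varphi}-\sum_{p=0}^n\Lambda_p(t)e^{p\varphi/n}\Big|\le\frac{e^{|\varphi|}(2|\varphi|)^{n+1}}{(n+1)!}\le e^{-n},
\qquad|\Lambda_p(t)|\le(2n)^n .
\end{equation}
The first inequality is the Hermite--Genocchi bound for the interpolation remainder on the unit disc.

\head{One visible qubit.}
For $C\ge1$ put $\varrho(x)=\sqrt{C^2+x^2}$ and $\mu(x)=x/\varrho(x)$. For integers $z$ define
\[
\ket{u(z)}=\frac{(\varrho(z)-C)\ket++z\ket-}{2\varrho(z)}\quad(z\ne0),\qquad\ket{u(0)}=\ket-.
\]
For $z\ne0$ both coefficients have modulus between $1/(8C^2)$ and $1$. Their ratio is $\tan(\frac12\arctan(z/C))$, so any two of these vectors are linearly independent. For $z\in\mathbb Z^N$ we put $\ket{U(z)}=\bigotimes_l\ket{u(z_l)}$ and apply $\mu$ coordinatewise. We write $\ket s_x$ for the product basis with $\ket0_x=\ket+$ and $\ket1_x=\ket-$, and $\hat\psi(s)$ for the coefficients of $\psi$ in this basis.

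For $\lambda\ge1$ and $\zeta=g+\ii\gamma$ let
\[
\ket{\phi(z,\zeta)}=e^{-\lambda\varrho(z)}\exp\big(-\lambda CX-\gamma Y+(\lambda z+g)Z\big)\ket+ .
\]
The exponent has eigenvalues $\pm r$, where $r=(\lambda^2C^2+|\lambda z+\zeta|^2)^{1/2}$. Its spectral decomposition gives
\[
\ket{\phi(z,\zeta)}=\frac{e^{r-\lambda\varrho(z)}}{2r}\Big((r-\lambda C)\ket++(\lambda z+\zeta)\ket-\Big)+O(e^{-2\lambda C}).
\]
Hence for $|\zeta|\le2$ and $z\neq0$, with absolute constants,
\begin{equation}\label{eq:small}
\ket{\phi(z,\zeta)}=\ket{u(z)}+O(|\zeta|+e^{-\lambda C}),\qquad
2\lambda C\ket{\phi(0,\zeta)}=\zeta\ket-+O(|\zeta|^2+e^{-\lambda C}).
\end{equation}
For any fixed $\zeta$ and $z\neq0$, as $\lambda\to\infty$,
\begin{equation}\label{eq:limit}
\ket{\phi(z,\zeta)}\to e^{\mu(z)g}\ket{u(z)},\qquad2\lambda C\ket{\phi(0,\zeta)}\to\zeta\ket-.
\end{equation}

We now turn the visible qubits into registers.

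\head{Theorem 3.} \emph{Fix a box $\mathcal Z=\{-q,\dots,q\}^N$ and a list of integer forms, of size at most $S$, and call one of the forms $\sigma$. There are $C,M_0\le\poly(S)$, depending only on the box and the forms, such that the following hold for every ridge product $P$ with nonnegative factors on these forms.}

\emph{(a) Let $\varsigma_l\in\{\pm1\}$, and let $\omega_l(z)\in\{1,-1,\ii\varsigma_l\}$ depend only on $\sigma\cdot z$. If $P$ has height $B\ge1$, then}
\begin{equation}\label{eq:A}
\sum_{z\in\mathcal Z}P(z)\prod_{l:\,z_l=0}\omega_l(z)\ \ket{U(z)}
\end{equation}
\emph{is within $e^{-B}$ of a positive multiple of $\ket{\Psi(\bm\theta)}$, for a bipartite QRBM of size $\poly(S,B)$.}

\emph{(b) Let $\gamma_l\in\mathbb R$, and let $g_l(z)\in\mathbb R$ depend only on $\sigma\cdot z$. Let $\vartheta_j(z)=m_j+W_j\cdot\mu(z)$ for $j\le M'$, with arbitrary real $m_j,W_j$. Then}
\begin{equation}\label{eq:B}
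\sum_{z\in\mathcal Z}P(z)\sum_{h'\in\{0,1\}^{M'}}e^{\sum_jh'_j\vartheta_j(z)}\prod_{l:\,z_l=0}\Big(g_l(z)+\sum_jh'_j(W_j)_l+\ii\gamma_l\Big)\ket{U(z)}
\end{equation}
\emph{is a limit of positive multiples of trial vectors of bipartite QRBMs with $M_0+M'$ hidden nodes.}

\medskip
For each form $\ell_j$ we use a block of hidden nodes $h_{jt}$, where $-R_j<t\le R_j$ and $R_j=q\|\ell_j\|_1$. A point $z\in\mathcal Z$ is encoded by $h(z)_{jt}=[t\le\ell_j\cdot z]$. Any real function $f$ of the $j$th form has the affine \emph{extension}
\[
\langle f\rangle_j(h)=f(-R_j)+\sum_t\big(f(t)-f(t-1)\big)h_{jt}.
\]
It equals $f(\ell_j\cdot z)$ at $h(z)$, and it is bounded everywhere by $(4R_j+1)\max|f|$. Blocks of parallel hidden nodes are used for ridge functions in classical RBMs in \cite{Martens,RD}. The next lemma is related to the correspondence between RBMs and Hopfield networks \cite{Barra} and to the projection rule for the latter \cite{KS}.

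\head{\emph{Lemma 3.1.}} \emph{After adding $\poly(S)$ forms to the list, there are $C,1/\Delta\le\poly(S)$ and affine maps $x(h)\in\mathbb R^N$ and $E_0(h)\in\mathbb R$, with coefficients bounded by $\poly(S)$, that have the following properties. The coefficient of $h_{jt}$ in $x$ is a multiple of $\ell_j$, and $x(h(z))=z$. The function $E(h)=E_0(h)+\sum_l\varrho(x_l(h))$ vanishes at every $h(z)$ and is at most $-\Delta$ at every other $h$.}

\head{Proof.} Let $A=\sum_j\ell_j\ell_j^T$. For $l<k$ add $|A_{lk}|$ copies of $\mathbf e_l-\mathrm{sgn}(A_{lk})\mathbf e_k$, which makes this matrix diagonal. Then add copies of the $\mathbf e_l$, at least one of each, so that $\sum_j\ell_j\ell_j^T=\kappa I$ with an integer $\kappa\le\poly(S)$. Let $j(l)$ index one copy of $\mathbf e_l$. Put
\[
n_j=-R_j+\sum_th_{jt},\qquad x=\frac1\kappa\sum_jn_j\ell_j,\qquad G=\sum_j\langle t^2\rangle_j-\kappa\|x\|^2 .
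\]
The increments of $t^2$ are strictly increasing. So $\langle t^2\rangle_j\ge n_j^2$, with equality only if $h_{jt}=[t\le n_j]$ for all $t$. Moreover,
\[
\sum_jn_j^2-\kappa\|x\|^2=\sum_j(n_j-\ell_j\cdot x)^2 .
\]
Thus $G\ge0$. If $G=0$, then $x_l=n_{j(l)}\in\{-q,\dots,q\}$ and $h=h(x)$. Conversely, at $h(z)$ we have $x=z$ and $G=0$. Since $\kappa G$ is an integer, $G\ge1/\kappa$ at all other $h$.

The function $\eta(x)=C+x^2/(2C)-\varrho(x)$ is even, increases with $|x|$, and satisfies $0\le\eta(x)\le x^4/(8C^3)$. Hence $\langle\eta\rangle_{j(l)}\le2\eta(q)$. Define
\[
E_0=-NC-\frac1{2\kappa C}\sum_j\langle t^2\rangle_j+\sum_l\langle\eta\rangle_{j(l)},
\quad\text{so that}\quad
E=-\frac G{2\kappa C}+\sum_l\big(\langle\eta\rangle_{j(l)}-\eta(x_l)\big).
\]
Then $E(h(z))=0$, and elsewhere $E\le-1/(2\kappa^2C)+Nq^4/(4C^3)$. Take $C=\kappa Nq^2$ and $\Delta=1/(4\kappa^2C)$. \done

\head{Proof of Theorem 3.} Add the forms $\sigma_l=(2q+1)\sigma+\mathbf e_l$, whose values determine both $\sigma\cdot z$ and $z_l$. Apply Lemma 3.1, and let $M_0$ be the total number of nodes in the blocks.

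Suppose that $g(z)\in\mathbb R^N$ depends only on $\sigma\cdot z$. Write $g_l\mathbf e_l=g_l\sigma_l-(2q+1)g_l\sigma$, and extend $g_l$ on the block of $\sigma_l$ in the first term and on the block of $\sigma$ in the second. This gives an affine map $\tilde g(h)$ with $\tilde g(h(z))=g(z)$, in which the coefficient of each $h_{jt}$ is a multiple of $\ell_j$. Let $p(z)$ be a sum of real functions of the forms, with extension $\tilde p(h)$. Define a bipartite machine by
\[
b_l^x=-\lambda C,\qquad b_l^y=-\gamma_l,\qquad w(h)=\lambda x(h)+\tilde g(h),\qquad m\cdot h+\text{const}=\lambda E_0(h)+\tilde p(h).
\]
Each coupling vector is a real multiple of its form. With $\zeta_l=g_l+\ii\gamma_l$, a positive multiple of the trial vector equals
\begin{equation}\label{eq:main}
\sum_{z\in\mathcal Z}e^{p(z)}\bigotimes_l\ket{\phi(z_l,\zeta_l(z))}+\ket{\mathrm{err}},
\end{equation}
where $\ket{\mathrm{err}}$ collects the configurations not of the form $h(z)$. The operator in the exponent on qubit $l$ has norm at most $\lambda\varrho(x_l)+|\tilde g_l|+|\gamma_l|$, so
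\begin{equation}\label{eq:err}
\|\ket{\mathrm{err}}\|\le2^{M_0}\exp\Big(-\lambda\Delta+\max_h|\tilde p|+\sum_l\big(\max_h|\tilde g_l|+|\gamma_l|\big)\Big).
\end{equation}

(a) For $0<\delta<1/N$, let $P_\delta$ be obtained by adding $\delta$ to each of the $J$ factors of $P$. Take
\[
\gamma_l=\varsigma_l\delta^2,\qquad g_l=\delta\,\mathrm{Re}\,\omega_l,\qquad p=\log P_\delta+\sum_{l:\,z_l=0}\log\frac{2\lambda C}{|\zeta_l|}.
\]
The $l$th term of the last sum is a function of $\sigma_l\cdot z$, as required. We have $\delta^2\le|\zeta_l|\le2\delta$ and $\zeta_l/|\zeta_l|=\omega_l+O(\delta)$. If $e^{-\lambda C}\le\delta^3$, then by (\ref{eq:small}) the sum in (\ref{eq:main}) differs from (\ref{eq:A}) by at most
\[
(2q+1)^N(2e^B)^J\,O((N+J)\delta).
\]
This is below $e^{-B}/2$ for some $\delta=e^{-\poly(S,B)}$. The bound (\ref{eq:err}) is then at most $\exp(-\lambda\Delta+\poly(S,B)(1+\log\lambda))$. So some $\lambda=\poly(S,B)$ makes it smaller than $e^{-B}/2$ and also satisfies $e^{-\lambda C}\le\delta^3$. All parameters are bounded by $\poly(S,B)$.

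(b) Take $p=\log P_\delta+\sum_{l:z_l=0}\log(2\lambda C)-\sum_l\mu(z_l)g_l(z)$, and add $M'$ hidden nodes with parameters $m_j,W_j$. For each $h'$ they shift $\tilde g$ by the constant $\sum_jh'_jW_j$ and multiply the weight by $e^{\sum_jh'_jm_j}$. Let $\lambda\to\infty$. The error (\ref{eq:err}) tends to zero, and (\ref{eq:limit}) gives (\ref{eq:B}) with $P_\delta$ in place of $P$. Then let $\delta\to0$. \done

\head{Proof of Theorem 1(a).} Put $T=S+\log(1/\epsilon)$ and $\epsilon'=\epsilon e^{-S}/4$. It suffices to approximate $\psi$ within $2\epsilon'$ in norm. Multiply $\psi$ by a phase so that $\hat\psi(0)\ge0$, and choose signs $\varsigma_l$ with $\varsigma_l\,\mathrm{Im}\,\hat\psi(\mathbf e_l)\ge0$.

\emph{Step 1: reduction to four phases.} We have $\hat\psi(s)=\sum_{v,y}F(s,v,y)$, where $F$ is the product in (\ref{eq:deep}) times $\prod_l\big((-1)^{s_lv_l}/\sqrt2\big)$. Write $F=|F|e^{\ii\varphi}$, where $\varphi$ is the sum of the arguments of the factors, so that $|\varphi|\le2\pi S$. Apply (\ref{eq:interp}) with $t=\ii$, and write $\Lambda_p(\ii)=\sum_{\nu=0}^3\ii^\nu\Lambda_{p\nu}$ with $0\le\Lambda_{p\nu}\le|\Lambda_p(\ii)|$. The functions
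\[
F_\nu(\xi)=\Lambda_{p\nu}\,|F|\,e^{p\varphi/n},\qquad\xi=(s,v,y,p),
\]
are ridge products with nonnegative factors, since each factor depends only on $p$ and one form of $F$. There are $e^{\poly(S)}$ triples $(s,v,y)$. So for some $n=\poly(T)$, replacing any of the coefficients $\hat\psi(s)$ by $\sum_\nu\ii^\nu\sum_{v,y,p}F_\nu$ changes $\psi$ by at most $\epsilon'$. We do this for all $s$ with at least two ones.

\emph{Step 2: sectors.} We write the resulting vector as
\begin{equation}\label{eq:sectors}
\sum_\alpha\prod_{l\in A_\alpha}\omega_{\alpha l}\sum_\xi F^\alpha(\xi)\ket s_x .
\end{equation}
Each of the $O(N^2)$ sectors $\alpha$ has a set $A_\alpha$ of at most two sites, called \emph{carriers}, with phases $\omega_{\alpha l}\in\{1,-1,\ii\varsigma_l\}$. The sectors are as follows.
\begin{itemize}
\item For each $a<k$ and $\nu$ there is a sector with carriers $a,k$. Here $F^\alpha$ is $F_\nu$ restricted to the strings $s$ whose first two ones are at $a$ and $k$. We choose $\omega_{\alpha a}\in\{1,\ii\varsigma_a\}$ and $\omega_{\alpha k}=\pm1$ with product $\ii^\nu$.
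\item For each $a$, two sectors with the single carrier $a$ give the real and imaginary parts of $\hat\psi(\mathbf e_a)$. One sector without carriers gives $\hat\psi(0)$. In these sectors $F^\alpha$ is a nonnegative constant supported on one point $\xi$, which has $s=\mathbf e_a$ or $s=0$ respectively.
\end{itemize}
Every $F^\alpha$ is a ridge product with nonnegative factors, of size and height $\poly(T)$. It vanishes unless $s_l=1$ on the carriers. Choosing greedily, we label the sectors by positive integers $\alpha=O(N^2)$ so that the numbers $\alpha(N-|A_\alpha|)$ are distinct.

\emph{Step 3: packing.} Let $c=\lceil(2N+D+1)/(N-2)\rceil=O(1+D/N)$. In sector $\alpha$, distribute the coordinates of $\xi$ among the non-carriers. Site $l$ receives $\xi_{l1},\dots,\xi_{lc}$, with zeros in unused places. Put $z_l=0$ on the carriers, and elsewhere
\[
z_l=\alpha+\sum_{t=1}^c\xi_{lt}Q^t-o_lQ^{c+1},\qquad o_l\in\{0,\,2-s_l\}.
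\]
Here $Q=2NRL+1=\poly(T)$, where the integer $R\ge2$ bounds all labels and coordinates, and the integer $L\ge 1$ bounds $\|\ell\|_1$ for all forms $\ell$ of the $F^\alpha$. Take $q=2Q^{c+1}$ and $\sigma=(1,\dots,1)$. No carries occur among the digits $0,\dots,c$ of $\sigma\cdot z$. Thus $\sigma\cdot z$ determines $\sum_lo_l$, and its residue modulo $Q$ determines $\alpha$. In particular, the map $(\alpha,\xi,o)\mapsto z$ is injective.

For fixed $\alpha$ and $\xi$, one of the two values of $z_l$ is positive and the other is negative. Their vectors are $\ket u=a_0\ket++a_1\ket-$ and $\ket{u'}=a_0'\ket+-a_1'\ket-$, with four positive coefficients. We have
\[
\ket+=\frac{a_1'\ket u+a_1\ket{u'}}{a_0a_1'+a_0'a_1},\qquad
\ket-=\frac{a_0'\ket u-a_0\ket{u'}}{a_0a_1'+a_0'a_1}.
\]
So there are weights $0<\rho(s_l,z_l)\le32C^4$ such that
\begin{equation}\label{eq:read}
\sum_{o_l}(-1)^{o_l}\rho(s_l,z_l)\ket{u(z_l)}=\ket{s_l}_x .
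\end{equation}
Define $P(z)=F^\alpha(\xi)\prod_{l\notin A_\alpha}\rho(s_l,z_l)$ on the image of the packing, and $P=0$ elsewhere. On the carriers put $\omega_l(z)=\omega_{\alpha l}$, except that a second carrier receives the additional sign $(-1)^{\sum_lo_l}$. In sectors with fewer than two carriers this sign is $1$ wherever $P\ne0$. Set all remaining $\omega_l$ equal to $1$. These phases depend only on $\sigma\cdot z$, and by (\ref{eq:read}) the vector (\ref{eq:A}) equals (\ref{eq:sectors}).

\emph{Step 4: $P$ is a ridge product.} One factor checks that $\sigma\cdot z\bmod Q$ belongs to some sector. Every other factor is assigned to one sector, and equals $1$ unless $\sigma\cdot z$ selects that sector. For each sector and site $l$, one factor checks that $z_l$ has the prescribed form and, on a non-carrier, supplies $\rho$. It depends only on $\sigma\cdot z$, on $z_l$ and on the register that stores $s_l$.

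It remains to express a factor $f(\ell\cdot\xi)$ of $F^\alpha$, for which we use Kronecker substitution. Write $\ell\cdot\xi=\sum_{l,t}\ell_{lt}\xi_{lt}$. On the image of the sector, the integer form
\[
\sum_{l\notin A_\alpha}\Big(\sum_{t=1}^c\ell_{lt}Q^{c-t}\Big)z_l
\]
expands as a polynomial in $Q$ whose integer coefficients have modulus at most $RL<Q/2$. Its value therefore determines these coefficients, and the coefficient of $Q^c$ is $\ell\cdot\xi$.

Thus $P$ is a ridge product of size $T^{O(c)}$. Its forms do not involve $C$, so we may fix $C$ by Theorem 3 first and define $\rho$ afterwards. The height is then $T^{O(c)}$, and Theorem 3(a) with $B\ge\log(1/\epsilon')$ completes the proof. \done

\head{Proof of Theorem 1(b).} Let $A_l=b_l^xX+b_l^yY$. By the Trotter formula, $e^{A_l+wZ}\ket+$ is the limit of $(e^{A_l/k}e^{wZ/k})^k\ket+$, uniformly for $|w|\le S(S+1)$. This range contains every $w_l(h)$. Expanding the product over paths $\pi$ in the computational basis gives $\sum_\pi e^{t_\pi w}\ket{a_\pi}$, where $t_\pi\in[-1,1]$ and $\ket{a_\pi}$ are independent of $w$. The absolute column sums of $e^{A_l/k}$ are $e^{\|A_l\|/k}$, so $\sum_\pi\|\ket{a_\pi}\|\le\sqrt2e^{2S}$.

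Take $n\ge20S(S+1)$, take $k$ large, and put $\ket{c_{lp}}=\sum_\pi\Lambda_p(t_\pi)\ket{a_\pi}$. By (\ref{eq:interp}),
\[
\Big\|e^{A_l+wZ}\ket+-\sum_{p=0}^ne^{pw/n}\ket{c_{lp}}\Big\|\le2e^{2S-n},\qquad\|\ket{c_{lp}}\|\le2e^{2S}(2n)^n .
\]
Substitute this in (\ref{eq:model}) and sum over $h$. Up to an error of norm $e^{\poly(S)-n}$, the amplitude of $v$ is
\[
\sum_{y\in\{0,\dots,n\}^N}\ \prod_l\langle v_l|c_{l\,y_l}\rangle\,e^{b_l^zy_l/n}\prod_j\big(1+e^{m_j+W_j\cdot y/n}\big).
\]
Each $W_j$ is a multiple of a small integer form, so the summand is a ridge product.

Every term of (\ref{eq:model}) has positive overlap with $\ket+^{\otimes N}$. By Jensen's inequality, the term $h=0$ has overlap at least $e^{-NS}$. So $\|\ket{\Psi(\bm\theta)}\|\ge e^{-NS}$, and $n=\poly(S)+\lceil\log(1/\epsilon)\rceil$ suffices. Dividing each factor by its largest modulus on the box leaves a vector of norm at least $e^{-\poly(n)}$. This is the required deep network. \done

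\head{Proof of Theorem 2.} \emph{Lower bound.} The model has $(N+1)(M+3N/2)$ real parameters, and its trial vector is never zero because it has positive overlap with $\ket+^{\otimes N}$. The exponential of a Hermitian matrix is definable in the real exponential field, through unitary diagonalization. Hence so is the map from $\bm\theta$ to the projector onto the trial state. This structure is o-minimal \cite{Wilkie}. In an o-minimal structure, neither a definable map nor taking the closure increases dimension \cite[Ch.~4]{vdD}. The pure states have dimension $2^{N+1}-2$, which gives the bound.

\emph{Upper bound.} The idea of letting one hidden node control many coefficients in its linear regime is due to Mont\'ufar and Rauh \cite{MR}. Here the registers let us choose the configurations on which it acts. Put
\[
n=\lceil\sqrt N\,\rceil,\qquad d=\lfloor\log_2(N^{3/2}/8)\rfloor,\qquad N'=N-n-d-2,
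\]
and assume that $N$ is large, so that $N'\ge N/2$. The last $d$ sites are called \emph{address sites}.

\emph{Step 1: configurations.} An \emph{item} is a pair $(\nu,s)$, where $\nu\in\{0,1\}$ and $s\in\{0,1\}^N$ has at least two ones. Its carriers are the positions $a<k$ of the first two ones. Its \emph{address} consists of its last $d_k=\min(d,N-k)$ bits.

For each pair of carriers, arrange the pairs ($\nu$, address) in a table with $N'$ columns so that $\nu$ is constant along each row. This takes $2\lceil2^{d_k}/N'\rceil\le n$ rows. Among the sites that are neither carriers nor address sites, the first $n$ label the rows and the next $N'$ label the columns. An item \emph{marks} the row site and the column site of its cell. Its configuration is
\[
z_a=z_k=0,\qquad z_l=T_l+(2s_l-1)\big(1+[l\text{ is marked}]\big)\quad(l\ne a,k),
\]
where $T_l=5N(1+3l+9Nl^2)$. We also use the configuration $z^0=(T_1,\dots,T_N)$ and, for each $a$, the configuration $z^a$ obtained from $z^0$ by setting coordinate $a$ to zero.

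The sums of the $T_l$ over distinct sets of at most two sites differ by at least $5N$. So on these configurations $\sum_lz_l$ determines the set of zero coordinates. Merge $\sum_lz_l$ with the first $n+2$ and the last $d$ coordinates into one form $\sigma$, with entries $N^{O(\sqrt N)}$. Its value determines the \emph{type} of a configuration, meaning the set of zeros and, for an item, the address and $\nu$. In particular, distinct items have distinct configurations.

The configurations of one type form a product set. Hence any nonnegative function of the type, extended by zero to the box with $q=T_N+2$, is a ridge product whose factors each depend on $\sigma\cdot z$ and one $z_l$. Theorem 3 for these forms fixes $C$ and gives $M_0=N^{O(\sqrt N)}$.

\emph{Step 2: a basis.} Let $V$ be the real span of the $\ket s_x$ with at least two ones. We claim that for each $\nu$, the vectors $\ket{U(z)}$ of the items with that $\nu$ form a basis of $V$. A vector with carriers $a<k$ involves only strings whose first two ones are at $a,k$, and strings whose second one comes before $k$. The coefficient matrix is therefore block triangular. In the diagonal block of $(a,k)$, the columns are positive multiples of $\bigotimes_{l>k}\ket{u(z_l)}$. The address sites are never marked, so their part runs over a product basis. For each address the marks are fixed, so the remaining part also runs over a product basis. Thus every diagonal block is invertible, which proves the claim.

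By density, we may assume that the target has $\hat\psi(0)>0$ and $\mathrm{Im}\,\hat\psi(\mathbf e_a)\ne0$ for all $a$. Let $\varsigma_a$ be the sign of this imaginary part. The vector $\ket{U(z^0)}$ is real and has a positive coefficient on $\ket{0\cdots0}_x$. Modulo $V$, the vector $\ket{U(z^a)}$ is a positive multiple of $\ket{\mathbf e_a}_x$. Therefore
\begin{equation}\label{eq:expand}
\ket\psi=c_0\ket{U(z^0)}+\sum_ac_a\ket{U(z^a)}+\sum_{\text{items}}c_z\,(\ii\varsigma_a)^\nu\ket{U(z)},
\end{equation}
with $c_0>0$, $\varsigma_a\mathrm{Im}\,c_a>0$ and real $c_z$. In the last sum, $a$ is the first carrier of the item. Rescale $\psi$ so that all $|c_z|<1$.

\emph{Step 3: the remaining hidden nodes.} Put two items in the same group if they have the same carriers, the same row and the same bits outside the address. Each group receives one hidden node. Since $\sum_k(k-1)2^{N-k}\le2^N$, the number of groups is
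\begin{equation}\label{eq:count}
M'=\sum_{k=2}^N(k-1)\,2^{N-k-d_k}\cdot2\Big\lceil\frac{2^{d_k}}{N'}\Big\rceil\le\frac{2^{N+1}}{N'}+2^{N-d+1}+N^2 .
\end{equation}

Fix a group, with carriers $a<k$, row site $l_0$ and bits $s^*$ outside the address. For each site $l$ that is neither a carrier nor an address site, let $\tau_l$ be the affine function of $\mu(z_l)$ that equals $0$ at $z_l=T_l+(2s_l^*-1)$ and $1$ at $z_l=T_l+2(2s_l^*-1)$. Consider any item with carriers $a,k$. If $s_l=s_l^*$, then $\tau_l=[l\text{ is marked}]$. Otherwise $\tau_l<0$, because $\mu$ is increasing. The item has exactly two marks. Hence $\tau_{l_0}+\sum_l\tau_l\le3$, with equality exactly on the group. Define
\[
\vartheta(z)=\Omega\Big(\tau_{l_0}+\sum_l\tau_l-3\Big)+\sum_{l\text{ column}}\tau_l\log(1-c_{z(l)})-\Gamma\mu(z_a)-2\Gamma^3\mu(z_k),
\]
where $z(l)$ is the item of the group in column $l$, and empty cells are omitted. This is an affine function of $\mu(z)$. On the group, $e^{\vartheta(z)}=1-c_z$. On the other items with the same carriers, $\vartheta$ is independent of $\Gamma$ and tends to $-\infty$ as $\Omega\to\infty$.

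\emph{Step 4: limits.} Apply Theorem 3(b) with these nodes and $\gamma_l=\varsigma_l\Gamma^2$. On an item take
\[
P=\Gamma^{\nu-6},\qquad g_a=(1-\nu)\Gamma^3,\qquad g_k=\Gamma^3 .
\]
On $z^0$ take $P=c_0$. On $z^a$ choose $P>0$ and $g_a$ so that $P\,(g_a+\ii\gamma_a)=c_a$. Set all other $g_l$ to zero. These choices depend only on the type.

Let $\Gamma\to\infty$ with $\Omega$ fixed. Suppose that a term of (\ref{eq:B}) switches on a node whose carriers are not both zero in $z$. All our configurations have $z\ge0$, so this term contains a factor of at most $e^{-\Gamma\mu(1)}$. Its other factors grow at most polynomially in $\Gamma$, so it tends to zero. Thus the coefficients of $\ket{U(z^0)}$ and $\ket{U(z^a)}$ tend to $c_0$ and $c_a$.

At an item, only nodes with the same carriers survive. If $r$ of them are on, then $P$ times the two carrier factors is
\[
\Gamma^{\nu-6}\big((1-\nu)\Gamma^3-r\Gamma+\ii\varsigma_a\Gamma^2\big)\big((1-2r)\Gamma^3+\ii\varsigma_k\Gamma^2\big)\longrightarrow(\ii\varsigma_a)^\nu(1-2r).
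\]
Now let $\Omega\to\infty$. Only the node of the item's own group survives, and the coefficient becomes $(\ii\varsigma_a)^\nu(1-e^{\vartheta(z)})=(\ii\varsigma_a)^\nu c_z$.

Hence (\ref{eq:expand}) is a limit of positive multiples of trial vectors with $M_0+M'$ hidden nodes. By (\ref{eq:count}), this number is at most $(1+O(N^{-1/2}))2^{N+1}/N$. \done

\end{document}
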